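\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\qs}{q_\star}
\newcommand{\Vsp}{V^{\mathrm{sp}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\title{Small random initialization is akin to optimal message passing:\\
Exact optimization and generalization guarantees for\\
gradient descent with a slowly growing norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
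\maketitle

\begin{abstract}
Gradient descent from a small random initialization is known to start out like a spectral method. Spectral methods are statistically suboptimal, however, and on rough landscapes gradient methods are predicted to fall well short of approximate message passing (AMP), the best known efficient estimator. We prove that this gap disappears if the initialization is small and the norm of the iterates is only allowed to grow slowly. For the spiked matrix--tensor model with a generic finite mixture of orders, we determine the limiting training and test error along the whole trajectory, everywhere above the spectral threshold. There are three phases: (I) a \emph{spectral phase}, (II) a \emph{refinement phase}, during which the iterates attain exactly the error of Bayes AMP, and (III) a \emph{marginal phase}, in which the overlap with the signal is frozen and only noise is fitted. Without a signal, the same iteration attains the algorithmic threshold of every mixed spherical spin glass without external field. In Gaussian matrix sensing it recovers an $n\times n$ projection of fixed rank $r$ exactly once the number of measurements exceeds $nr$ by any constant factor, which is the information-theoretic limit. The proofs replace the random loss by a deterministic polynomial on a Hilbert space spanned by trees, where a positivity argument takes the place of saddle escape.
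\end{abstract}

\section{Introduction}

Most nonlinear models in machine learning and signal estimation are fitted by gradient descent from a small random starting point. A theory of this procedure has to say how far it drives down a nonconvex loss (\emph{optimization}) and how close its output is to the truth (\emph{generalization}). St\"oger and Soltanolkotabi \cite{SS} found a mechanism that bears on both. Near the origin gradient descent is a power method, so it computes a spectral estimator without being told to. For low-rank matrix sensing they showed that this leads to recovery when there are enough samples for the landscape to be benign.

Near the statistical limits of a problem the picture is less favorable. The spectral estimator is then only weakly correlated with the truth, and the loss may have exponentially many local minima. The best known guarantees in this regime belong to two other kinds of algorithms: (I) approximate message passing (AMP), with memory terms tuned to the model, and (II) second-order methods that follow extreme eigenvectors of the Hessian \cite{Subag}. Gradient flow is predicted to be strictly weaker than both. In the spiked matrix--tensor model it should need a stronger signal than AMP \cite{Marvels,Afraid}, and in many spin glasses it should stall before the value reached by Hessian methods \cite{Folena,Lang}. These predictions concern a flow that starts at the full scale of the signal. This raises the question studied here.

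\begin{quote}
\emph{Is a \textbf{small random initialization} only a substitute for the spectral method, or can it make gradient descent as good as the best known algorithms?}
\end{quote}

We consider gradient descent on the plain least-squares loss with one modification. After each step the iterate is normalized, so that its squared norm grows by a factor $1+\eps$. Here $\eps$ is a small constant that does not depend on the dimension. No noise, memory or second-order information is used. Our answer is the following.

\begin{quote}
\emph{Gradient descent from a \textbf{small random initialization}, with a slowly growing norm, matches optimal message passing.}
\end{quote}

The main result concerns the spiked matrix--tensor model, the standard example of a gap between gradient methods and AMP. We compute the entire limiting learning curve. Its minimum is exactly the error of Bayes AMP, and it is reached in $O(\log n)$ iterations whenever the spectral method is better than a random guess. Two further results come from the same analysis. On pure noise the iteration is optimal among all Lipschitz algorithms. In the sensing model of \cite{SS}, with known rank and condition number one, it recovers the signal from the smallest possible number of measurements, including the leading constant.

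The trajectory has three phases. The \emph{spectral phase} is the one found in \cite{SS}. In the \emph{refinement phase} the growing norm gradually gives weight to the higher-order part of the data, and at one particular norm this weight is the Bayesian one. In the \emph{marginal phase} the local minimum followed so far has lost its stability. The iterates keep what they have learned about the signal and fit the noise at a rate set by the spectral edge of the Hessian.

\section{Low-rank reconstruction via non-convex optimization}\label{sec:setup}

The unknown is a matrix $X\in\R^{n\times r}$ with orthonormal columns. We write $\St$ for the set of such matrices and $|\cdot|$ for the Euclidean or Frobenius norm. The rank $r$ is fixed and $n\to\infty$. ``With high probability'' means with probability tending to one.

\paragraph{The spiked matrix--tensor model.} Here $r=1$. Fix $\gamma_2,\dots,\gamma_P\ge0$, not all zero, and put $\xi(s)=\sum_p\gamma_p^2s^p$. We observe
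\[
Y_p=\gamma_pX^{\otimes p}+n^{-1/2}G_p,\qquad p=2,\dots,P,
\]
where the tensors $G_p$ have independent $\mathcal N(0,1)$ entries. The loss is
\[
f(U)=\frac12\sum_p|Y_p-\gamma_pU^{\otimes p}|^2=f(0)-H(U)+\frac12\xi(|U|^2),\qquad H(U)=\xi(\ip{U,X})+W(U).
\]
Here $W$ is a centered Gaussian polynomial with $\mathbb E\,W(U)W(U')=\xi(\ip{U,U'})/n$. The model of \cite{Marvels,Afraid} corresponds to $\xi(s)=s^2/(2\Delta_2)+s^p/(p\Delta_p)$. In the \emph{pure noise model} we have $Y_p=n^{-1/2}G_p$, and $H=W$ is the Hamiltonian of a mixed spherical spin glass.

\paragraph{Matrix sensing.} Let $A_1,\dots,A_m$ be the symmetric parts of independent $n\times n$ matrices with independent $\mathcal N(0,1)$ entries, and let $[\A(S)]_i=\ip{A_i,S}/\sqrt m$. For a noise level $\nu\ge0$ and an independent $z\sim\mathcal N(0,\Id_m)$, the data and the loss are
\[
y=\A(XX^T)+\nu\sqrt{r/m}\,z,\qquad f(U)=\frac14|y-\A(UU^T)|^2,\qquad U\in\R^{n\times r}.
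\]
We assume that $m/(nr)\to d\in(0,\infty)$.

\paragraph{The algorithm.} Let $\polar(U)=U(U^TU)^{-1/2}$, which is $U/|U|$ when $r=1$. Draw $V_0$ uniformly from $\St$, put $q_0=\alpha^2$, and iterate
\begin{equation}\label{eq:alg}
U_t=\sqrt{q_t}\,V_t,\qquad V_{t+1}=\polar\big(U_t-\mu\nabla f(U_t)\big),\qquad q_{t+1}=\min\{(1+\eps)q_t,\,Q\}.
\end{equation}
This is projected gradient descent with step size $\mu$ and scale of initialization $\alpha$. We call $q_t$ the \emph{level}. To avoid rounding we assume $\alpha^2=Q(1+\eps)^{-T}$ for an integer $T$. The final level $Q$ is thus reached after $T=O(\eps^{-1}\log(1/\alpha))$ iterations.

\section{Main results}

\subsection{General case: the spiked matrix--tensor model}

We need two definitions. Put
\[
\theta=\xi''(0),\qquad \eta(s)=\frac{\xi'(s)}{s},\qquad \rho(s)=\frac{s\,\xi''(s)}{\xi'(s)}.
\]
Let $V_M$ be the top unit eigenvector of $Y_2+Y_2^T$, signed so that $\ip{V_M,X}\ge0$. It is asymptotically correlated with $X$ exactly when $\theta>1$, and then $\ip{V_M,X}^2\to1-1/\theta$ \cite{BGN}.

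\begin{definition}[message passing fixed point]
For $\theta>1$, let $\qs\in(0,1)$ be the smallest positive root of
\begin{equation}\label{eq:amp}
(1-q)\,\eta(q)=1 .
\end{equation}
We call $\xi$ \emph{regular} if $\theta>1$, $\xi$ has degree at least three, and the root $\qs$ is simple.
\end{definition}

Simplicity is a generic condition, equivalent to $(1-\qs)\rho(\qs)<1$. Equation \eqref{eq:amp} says $q/(1-q)=\xi'(q)$. This is the fixed point equation of the state evolution of Bayes AMP, whose squared error is $1-\qs$ \cite{Marvels}.

\begin{definition}[learning curves]\label{def:curves}
Let $\xi$ be regular. For $0<a\le\sqrt q$ put
\[
F(a,q)=\frac{\eta(a)^2(q-a^2)}{\xi'(q)},\qquad G(a,q)=\max_{a^2\le s\le q}F(a,s).
\]
Let $\bar q=\bar q(a,q)$ be the unique maximizer, and put
\[
\Psi(a,q)=\xi(a)+\sqrt{(\bar q-a^2)\,\xi'(\bar q)}+\int_{\bar q}^q\sqrt{\xi''(s)}\,ds .
\]
The overlap curve and the training curve are
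\[
a(q)=\min\big\{a\ge\min\{q,\qs\}:\ G(a,q)\le1\big\},\qquad h(q)=\Psi(a(q),q).
\]
\end{definition}

The function $a(\cdot)$ is nondecreasing, it is continuous at every $q\ge\qs$, and $a(\qs)=\qs$ (Lemma \ref{lem:curve}). Below $\qs$ it may jump.

A power method cannot distinguish $X$ from $-X$. We call $V_0$ \emph{well oriented} if $\ip{V_0,V_M}>0$. Almost surely this holds for exactly one of $\pm V_0$, so a single run is well oriented with probability $1/2$. If $\xi$ is even, the two runs are mirror images and the sign of $X$ is not identifiable. Otherwise the orientation can be read from the data, because $\ip{Y_p,V_M^{\otimes p}}\to\gamma_p(1-1/\theta)^{p/2}$ for odd $p$.

\begin{theorem}\label{thm:main}
Let $\xi$ be regular and $Q\ge\qs$. There is $\mu_0=\mu_0(\xi,Q)>0$ with the following property. Let $0<\mu\le\mu_0$, let $\delta>0$, and let $q\in(0,Q]$ be a continuity point of $a(\cdot)$. Fix a sufficiently small $\eps>0$, depending on $\xi,Q,\mu,\delta,q$ but not on $n$. Run \eqref{eq:alg} with any $\alpha=\alpha_n\le1/n$ from the well oriented one of $\pm V_0$. Then, at the first time $t$ with $q_t\ge q$,
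\[
|\ip{U_t,X}-a(q)|\le\delta\qquad\text{and}\qquad|H(U_t)-h(q)|\le\delta
\]
with high probability. In particular, for $q=\qs$ the test error $|U_t-X|^2$ is within $3\delta$ of the Bayes AMP error $1-\qs$.
\end{theorem}

The theorem covers the whole range $\theta>1$ in which AMP succeeds. By contrast, gradient flow on the unit sphere is predicted to find the signal only when $\theta^2>\xi''(1)$ \cite{Afraid}. For example, let $\xi(s)=s^2+2s^3$, so that $\theta^2=4$ and $\xi''(1)=14$. The predicted squared correlation of gradient flow is $0$, that of the spectral method is $0.5$, and that of \eqref{eq:alg} is $\qs\approx0.86$. When $P=3$, $\gamma_3>0$ and $\theta>1$, the mixture is always regular and $1-\qs$ is the Bayes-optimal error computed in \cite{Marvels}.

\paragraph{Interpretation:} Phase I, the spectral phase, occupies the levels $q=o(1)$ and takes $O(\eps^{-1}\log(1/\alpha))$ iterations. Accordingly, the squared correlation $a(q)^2/q$ tends to the spectral value $1-1/\theta$ as $q\to0$. The number of remaining iterations does not depend on $n$.

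Phase II, the refinement phase, lasts until a level $q_c\in(\qs,\infty]$. The test error $1+q-2a(q)$ has its unique minimum at $q=\qs$, so the optimal stopping time lies inside this phase.

Phase III, the marginal phase, occurs if $q_c<Q$. For $q\ge q_c$ we have
\begin{equation}\label{eq:frozen}
a(q)=a(q_c),\qquad h(q)=h(q_c)+\int_{q_c}^q\sqrt{\xi''(s)}\,ds .
\end{equation}
All further growth of $H$ is therefore overfitting. It proceeds at the rate found on pure noise, which is the subject of the next result.

\subsection{Special case: no signal}

\begin{theorem}\label{thm:noise}
Consider the pure noise model with any $\xi$ and $Q=1$. Let $0<\mu\le\mu_0(\xi)$ and $\delta>0$. For all sufficiently small $\alpha$ and $\eps$, not depending on $n$, with high probability
\[
\max_{t\le T}\Big|H(U_t)-\int_0^{q_t}\sqrt{\xi''(s)}\,ds\Big|\le\delta .
\]
In particular, $U_T$ is a unit vector with $H(U_T)\ge\mathsf{ALG}-\delta$, where $\mathsf{ALG}=\int_0^1\sqrt{\xi''(s)}\,ds$.
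\end{theorem}

This value is optimal among stable algorithms. If $|U|\le1$ and $\sqrt n\,U$ is an $O(1)$-Lipschitz function of $(G_p)$, then $H(U)\ge\mathsf{ALG}+\delta$ has exponentially small probability \cite[Theorem 1 and Corollary 1.8]{HS}. If $(\xi'')^{-1/2}$ is concave on $(0,1]$, then $\mathsf{ALG}$ is the limit of $\max_{|U|=1}H(U)$ \cite{ChenSen,Subag}. In that case \eqref{eq:alg} finds an approximate global optimum in a bounded number of steps.

\subsection{Matrix sensing}

For this model put
\[
\omega(q)=\frac{(1-q)^2+\nu^2}{2(d-q)},\qquad \qs=d-\sqrt{(d-1)^2+\nu^2}.
\]
The spectral threshold is $2d>1+\nu^2$, which is equivalent to $\qs>0$.

\begin{theorem}\label{thm:sensing}
Assume $2d>1+\nu^2$ and $(d,\nu)\ne(1,0)$, and take $Q=\qs$. Let $0<\mu\le\mu_0(r,d,\nu)$ and $\delta>0$. Fix a sufficiently small $\eps>0$, not depending on $n$, and let $\alpha\le1/n$. Then the following statements hold with high probability.
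\begin{enumerate}
\item For all $t\le T$,
\[
\Big|\frac1r|U_tU_t^T-XX^T|^2-(1-q_t)^2-2q_t\,\omega(q_t)\Big|\le\delta .
\]
In particular, $|U_TU_T^T-XX^T|^2/r$ is within $\delta$ of $1-\qs^2$.
\item If $\nu=0$ and $d>1$, then $\qs=1$ and, for some $c=c(r,d)>0$,
\[
|U_tU_t^T-XX^T|^2\le(1-c\mu)^{t-T}\qquad\text{for all }t\ge T.
\]
\end{enumerate}
\end{theorem}

The condition $d>1$ cannot be improved. The rank-$r$ projections form a manifold of dimension $r(n-r)$. If $m<r(n-r)$, the differential of $\A$ along this manifold at $XX^T$ is almost surely onto, so a continuum of projections fits the data. For comparison, \cite{SS} requires $m\gtrsim nr^2$, and \cite{SZ} requires $m\gtrsim nr$ with an unspecified constant and a spectral initialization. Trace minimization has its transition near $3nr$ \cite{DGM}. These results allow general spectra, which ours does not.

The number $\qs$ solves $2d(1-q)=1-q^2+\nu^2$. This is the fixed point that the usual state evolution heuristic gives for Bayes AMP (see \cite{SSZ} for the asymmetric model). We do not use this interpretation.

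\section{Related work}

\textbf{Small initialization in low-rank recovery:} Recovery from small initialization was proved in \cite{LMZ} for square factors and in \cite{SS} for all widths. The learning of one rank at a time is described in \cite{Jin}. With spectral initialization, sample sizes linear in the rank were obtained in \cite{SZ,LH}. Our Phase I follows the idea of \cite{SS}. The later phases need other tools, because restricted isometry arguments do not reach $m\approx nr$. Message passing was studied in this regime in \cite{SSZ,RG}.

\medskip\noindent\textbf{Gradient methods versus message passing:} The thresholds of Langevin dynamics and gradient flow in the matrix--tensor model were derived by methods of statistical physics in \cite{Marvels,Afraid}. For tensor PCA, local methods can be improved by smoothing \cite{ADGM}, by coupling many replicas \cite{BCR}, or by averaging a Langevin trajectory \cite{DS}. The barycenter of the replicas in \cite{BCR} moves outward from the origin, so that proposal is a conceptual precursor of \eqref{eq:alg}. These works concern the order of magnitude of the signal strength. Theorem \ref{thm:main} identifies the threshold constant and the error.

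\medskip\noindent\textbf{Optimization of spin glasses:} Subag \cite{Subag} reached $\mathsf{ALG}$ by moving outward from the origin along top eigenvectors of the Hessian. Incremental AMP does the same \cite{AMS}, and Huang and Sellke \cite{HS} proved the matching bound for Lipschitz algorithms. Sellke \cite{Sellke} showed that low-temperature Langevin dynamics reaches $\mathsf{ALG}$ in pure models. His proof uses thermal noise to leave saddles. For mixed models, gradient flow at a fixed radius is predicted to reach $\mathsf{ALG}$ only in part of the phase diagram \cite{Folena,Lang}.

\medskip\noindent\textbf{High-dimensional limits:} Our limit landscape is a reformulation of state evolution and dynamical mean-field theory \cite{AMS,BDG}. Its construction combines Gaussian conditioning \cite{Bolt} with Trotter's tridiagonalization of Gaussian matrices \cite{Trotter}. Tree expansions of first-order methods appear in \cite{JP}, and positivity of the correlation and response functions was used in \cite{DGMa}. Lemma \ref{lem:upper} is a counterpart of the bound of \cite{HS}. The new steps are the classification of approximate critical points (Lemma \ref{lem:crit}), the invariant cones (Lemma \ref{lem:cones}) and the identity for the sensing loss (Lemma \ref{lem:sos}).

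\section{Overview and key ideas of the proof}

\subsection{A deterministic landscape}
A bounded number of gradient steps explores a subspace of bounded dimension. In a suitable basis indexed by trees, the restriction of $W$ to this subspace converges to a deterministic polynomial $W_\infty(U)=\ip{Z(U),U}$, where $\ip{Z(U),Z(U')}=\xi'(\ip{U,U'})$. After the spectral phase, the algorithm is therefore gradient descent on a fixed function on a Hilbert space.

\subsection{Positivity replaces saddle avoidance}
The polynomial $W_\infty$ has nonnegative coefficients, so the iterates have nonnegative coordinates. Suppose that $\nabla H_\infty(U)\approx\lambda U$ at level $q$, and let $L=DZ(U)$. The numbers $b_j=\ip{(L^*)^jU,U}$ are nonnegative and satisfy $b_{j+2}\approx\lambda b_{j+1}-\xi''(q)b_j$. This recursion cannot oscillate, so $\lambda\ge2\sqrt{\xi''(q)}$, which is the upper edge of the bulk spectrum of $\nabla^2W$. Raising the level by $dq$ gains $\lambda\,dq/2$. Gradient descent thus does as well as a fresh spectral step at every level.

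\subsection{Why the trajectory meets message passing}
When the inequality for $\lambda$ is strict, we show that $U$ is proportional to $\xi'(a)e+Z(U)$, where $e$ represents the signal and $a=\ip{U,e}$. The squared correlation $c=a^2/q$ then satisfies
\[
\frac c{1-c}=\frac{\xi'(\sqrt{cq})^2}{\xi'(q)}\le\xi'(c)
\]
by Cauchy--Schwarz, with equality exactly at $q=c$. The level starts below $c$ and eventually overtakes it. At the crossing we obtain \eqref{eq:amp}.

\section{Preliminaries}

\subsection{Notation and a descent inequality}
We write $\|\cdot\|$ for the operator norm. Positive constants $c,C$ depend only on the model and on $Q$, unless a subscript indicates otherwise. We always assume that $\mu\le\mu_0$ for a small constant $\mu_0$. We write $\grad$ for the component of the gradient tangent to $\St$, and $\dist(V,V')=\min_{O\in O(r)}|V-V'O|$. Put
\[
\varphi_q(V)=\frac{f(\sqrt q\,V)-f(0)}{q},\qquad\text{so that}\qquad V_{t+1}=\polar\big(V_t-\mu\nabla\varphi_{q_t}(V_t)\big).
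\]
The function $\varphi_q(V)$ is a polynomial in $(\sqrt q,V)$, and $\varphi_0(V)=-\frac12\ip{V,MV}$. Here $M=\gamma_2(Y_2+Y_2^T)$ in the tensor model and $M=\A^*y$ in matrix sensing.

By a standard net argument \cite{Ver}, a standard Gaussian tensor of fixed order with sides $O(n)$ has injective norm $O(\sqrt n)$ with high probability. We work on this event. All derivatives of order at most three of $(\sqrt q,V)\mapsto\varphi_q(V)$ are then bounded by $C$ for $q\le Q$ and $|V|\le2\sqrt r$. The same bound holds for the limit landscapes defined below, so the next lemma applies to them too.

\begin{lemma}\label{lem:descent}
For $V\in\St$ let $V^+=\polar(V-\mu\nabla\varphi_q(V))$. The map $V\mapsto V^+$ is $C$-Lipschitz, $|V^+-V|\le C\mu$, and
\[
\varphi_q(V)-\varphi_q(V^+)\ge\frac{|V^+-V|^2}{4\mu}\ge\frac\mu{16}|\grad\varphi_q(V)|^2 .
\]
Consequently $\sum_t|\grad\varphi_{q_t}(V_t)|^2\le C/\mu$ for all $\alpha$ and $\eps$.
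\end{lemma}
\begin{proof}
The first two claims hold because $\polar$ is smooth near $\St$. The function $\psi=\frac12|\cdot|^2-\mu\varphi_q$ is $\frac12$-strongly convex on the ball of radius $\sqrt r$, and $V^+$ maximizes $\ip{\nabla\psi(V),\cdot}$ over $\St$. Hence $\psi(V^+)\ge\psi(V)+\frac14|V^+-V|^2$, which is the first inequality. Next, $V-\mu\nabla\varphi_q(V)=V^+S$ with $S$ symmetric and $\|S\|\le2$. Thus $\mu\nabla\varphi_q(V)=V(\Id-S)-(V^+-V)S$. The first term is normal to $\St$, which gives the second inequality. Finally, sum over $t$ and use $|\varphi_q-\varphi_{q'}|\le C|\sqrt q-\sqrt{q'}|$.
\end{proof}

\subsection{The limit landscape}\label{sec:limit}
To treat both models together, let $W$ be a centered Gaussian polynomial on $\R^{n_1}\oplus\R^{n_2}$ with
\[
\mathbb E\,W(u,w)W(u',w')=\zeta(\ip{u,u'},\ip{w,w'})/n,\qquad n_i/n\to\delta_i>0.
\]
Here $\zeta$ is a polynomial with nonnegative coefficients and no terms of degree less than two. We call the two summands \emph{colors}. The second color may be absent. We are also given finitely many orthonormal vectors, each of one color and independent of $W$, which we call \emph{leaves}.

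The leaves are the \emph{trees} of height $0$. Let $S$ be a nonempty finite multiset of trees, with multiplicities $m_\tau$ and with $k_j$ members of color $j$. Put
\[
v_i(S)=\delta_i\,\partial_i\partial_1^{k_1}\partial_2^{k_2}\zeta(0,0)\Big/\prod_\tau m_\tau!\,.
\]
If the largest height in $S$ is $k$ and $v_i(S)>0$, then $(i,S)$ is a tree of color $i$ and height $k+1$. Let $\K$ be the Hilbert space with an orthonormal basis $(e_\tau)$ indexed by the trees. Let $\K_k$ be the finite-dimensional span of the trees of height at most $k$. For $Y\in\K$ write $Y^S=\prod_\tau Y_\tau^{m_\tau}$ and define
\begin{equation}\label{eq:Z}
Z(Y)=\sum_{(i,S)}\sqrt{v_i(S)}\;Y^S\,e_{(i,S)},\qquad W_\infty(Y)=\ip{Z(Y),Y}.
\end{equation}
Let superscripts denote the components of each color. Taylor's formula gives
\begin{equation}\label{eq:kernel}
\ip{Z^i(Y),Z^i(\tilde Y)}=\delta_i\,\partial_i\zeta\big(\ip{Y^1,\tilde Y^1},\ip{Y^2,\tilde Y^2}\big).
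\end{equation}
Hence $Z$ and $W_\infty$ are continuous polynomials. Moreover, $Z(Y)$ is orthogonal to the leaves, and $\nabla W_\infty$ maps $\K_k$ into $\K_{k+1}$. The next lemma is proved in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
Fix $k$. There are random linear isometries $\iota:\K_{k+1}\to\R^{n_1}\oplus\R^{n_2}$ that preserve colors and send the leaves to the given vectors, such that
\[
W(\iota Y)-W_\infty(Y)\to0\qquad\text{and}\qquad|\nabla W(\iota Y)-\iota\nabla W_\infty(Y)|\to0
\]
in probability, uniformly on bounded subsets of $\K_k$.
\end{lemma}

\paragraph{The tensor model.} There is one color, $\zeta=\xi$, and one leaf $e$, which stands for $X$. We put $H_\infty(U)=\xi(\ip{U,e})+W_\infty(U)$. In the pure noise model $e$ stands for $V_0$, and $H_\infty=W_\infty$.

\paragraph{Matrix sensing.} Take $W(u,w)=\ip{w,\A(uu^T)}$. Up to a factor tending to one, $\zeta(s,s')=s^2s'/(dr)$, with $\delta_1=1$ and $\delta_2=dr$. The leaves $E=(e_1,\dots,e_r)$ stand for the columns of $X$, and a leaf $e'$ of color two stands for $z/|z|$. Put $\sigma=(2dr)^{-1/2}$. By \eqref{eq:kernel}, $Z^2$ depends only on $u$, and $Z^1(u,w)=2\sigma J_wu$ is bilinear, with
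\begin{equation}\label{eq:J}
\ip{Z^2(u),Z^2(u')}=\ip{u,u'}^2,\qquad\ip{J_wu,J_{w'}u'}=\ip{w,w'}\ip{u,u'}.
\end{equation}
For $U=(u_1,\dots,u_r)$ of color one, define the operator $B_Uw=J_wU$ and put
\[
y_\infty=\sum_jZ^2(e_j)+\nu\sqrt r\,e',\qquad\Delta(U)=y_\infty-\sum_jZ^2(u_j).
\]
Since $\A(uu^T)=\nabla_wW(u,w)$, the residual $y-\A(UU^T)$ and the loss correspond to
\begin{equation}\label{eq:res}
R(U)=\Delta(U)-2\sigma B_U^*U,\qquad f_\infty(U)=\tfrac14|R(U)|^2 .
\end{equation}
Both for finite $n$ and in the limit, the $j$th column of the gradient of the loss is $-\frac12\nabla_uW(u_j,w)$, evaluated with $w$ equal to the residual.

\medskip
In each model we can now run \eqref{eq:alg} in $\K$. We call this a \emph{limit run} and keep the notation $\varphi_q$ and $\St$. Lemmas \ref{lem:descent} and \ref{lem:limit} give the following by induction on the number of steps.

\begin{quote}
\textbf{Transfer principle.} Fix a starting point $V\in\St$ of finite height, a starting level and a number of steps, and take $k$ large. Then the difference between the run from $\iota V$ and the image under $\iota$ of the limit run from $V$ tends to zero in probability. The same holds for the values of $\varphi_q$ along the two runs.
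\end{quote}

\section{Analysis of the spectral phase}

In this section a signal is present. In the tensor model put $E=e$, $\omega_0=1/\theta$ and $J=\theta^{-1/2}DZ(0)$. In matrix sensing put $\theta=1$, $\omega_0=\omega(0)=\sigma^2|y_\infty|^2$ and $J=J_{y_\infty}/|y_\infty|$. In both cases $\omega_0<1$, $J$ is an isometry with range orthogonal to $E$, and the limit version of $M$ is
\[
M_\infty=\theta\big(EE^T+\sqrt{\omega_0}\,(J+J^*)\big).
\]
Define
\begin{equation}\label{eq:Vsp}
\Vsp=\sqrt{1-\omega_0}\sum_{j\ge0}\omega_0^{j/2}J^jE=\sqrt{1-\omega_0}\,E+\sqrt{\omega_0}\,J\Vsp .
\end{equation}
Then $\Vsp\in\St$ and $J^*\Vsp=\sqrt{\omega_0}\,\Vsp$. Hence $M_\infty\Vsp=\theta(1+\omega_0)\Vsp$.

\begin{proposition}\label{prop:spectral}
Fix $\mu\le\mu_0$, $\eps\le c_\mu$ and a level $\beta=Q(1+\eps)^{-T'}\le c_\mu$ with $T'$ an integer. Let $\alpha\le1/n$, and in the tensor model let $V_0$ be well oriented. Compare the run \eqref{eq:alg} with the limit run that starts from $\Vsp$ at level $\beta$, with $E$ in place of $X$. With high probability, on first reaching each of the levels $\beta,(1+\eps)\beta,\dots,Q$, the values of $|X^TV|$ and $\varphi_q(V)$ in the two runs differ by at most $C_{\mu,\eps}\sqrt\beta$. In the tensor model the same holds for $X^TV$.
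\end{proposition}

\begin{proof}
\textbf{The spectrum of $M$.} The compression of $M$ to $X^\perp$ is a multiple of a GOE matrix. In matrix sensing this holds conditionally on $y$, which is independent of the compressions of the $A_i$. The largest eigenvalue of the compression tends to $2\theta\sqrt{\omega_0}$ \cite{DSz}. By interlacing, $\lambda_{r+1}(M)\le2\theta\sqrt{\omega_0}+o(1)$, and $2\theta\sqrt{\omega_0}<\theta(1+\omega_0)$.

Choose $V^{(k)}\in\St$ of finite height with $b_k=|V^{(k)}-\Vsp|\to0$. As $\nabla\varphi_q$ is a polynomial in $\sqrt q$ of bounded degree, the convergence of gradients extends to $q=0$. Therefore
\[
|M\iota V^{(k)}-\theta(1+\omega_0)\iota V^{(k)}|\le Cb_k+o(1).
\]
It follows that the top $r$ eigenvalues of $M$ tend to $\theta(1+\omega_0)$. It also follows that their eigenvectors $V_M\in\St$ satisfy $\dist(V_M,\iota V^{(k)})\le Cb_k+o(1)$. In the tensor model the signs agree, because both vectors have positive overlap with $X$.

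\textbf{Power iteration.} Let $V_\perp$ complete $V_M$ to an orthonormal eigenbasis, and use the coordinate $N(V)=V_\perp^TV(V_M^TV)^{-1}$. On $\St$ we have $V-\mu\nabla\varphi_q(V)=(\Id+\mu M+\mu S)V$ for a matrix $S$ with $\|S\|\le C\sqrt q$. Hence $\tau_t=\|N(V_t)\|$ satisfies
\[
\tau_{t+1}\le\frac{(1+\mu\lambda_{r+1}(M))\tau_t+C\mu\sqrt{q_t}(1+\tau_t)}{1+\mu\lambda_r(M)-C\mu\sqrt{q_t}(1+\tau_t)}
\]
whenever the denominator is positive. For $r=1$ the sign of $V_M^TV_t$ is then preserved. So there are $\vartheta<1$ and $c_1>0$, depending on $\mu$, such that $\sqrt{q_t}(1+\tau_t)\le c_1$ implies $\tau_{t+1}\le\vartheta\tau_t+C\sqrt{q_t}$.

Take $\eps$ so small that $\vartheta\sqrt{1+\eps}\le1$. Then $\vartheta^t\le\alpha/\sqrt{q_t}$. Since $\tau_0/\sqrt n$ is bounded in probability, $\alpha\tau_0\to0$. By induction there is a level $\hat q=\hat q(\mu)>0$ such that
\[
\tau_t\le\vartheta^t\tau_0+C_\mu\sqrt{q_t}\le\alpha\tau_0/\sqrt{q_t}+C_\mu\sqrt{q_t}\qquad\text{as long as }q_t\le\hat q .
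\]
At level $\beta$ we therefore have $|N(V_t)-N(\iota V^{(k)})|\le C_\mu\sqrt\beta+Cb_k+o(1)$.

\textbf{Coupling.} In the coordinate $N$, a step with $q=0$ is the strict linear contraction $N\mapsto(\Id+\mu\Lambda_\perp)N(\Id+\mu\Lambda)^{-1}$. Here $\Lambda$ contains the top $r$ eigenvalues of $M$ and $\Lambda_\perp$ the others. On the ball $|N|\le1$, a step at level $q$ differs from this map by $O(\sqrt q)$ in $C^1$. After decreasing $\hat q$, each step with $q\le\hat q$ is thus a nonexpansive map of this ball into itself. Above $\hat q$ there are only $C_{\mu,\eps}$ steps before level $Q$, and each is Lipschitz.

Consequently the true run stays within $C_{\mu,\eps}(\sqrt\beta+b_k)+o(1)$ of the run started from $\iota V^{(k)}$ at level $\beta$. In matrix sensing this is measured in $\dist$, since the iteration commutes with the action of $O(r)$. Apply the transfer principle to the second run and let $k\to\infty$.
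\end{proof}

\section{Analysis of the refinement and marginal phases}\label{sec:tensor}

This section concerns the limit landscape of the tensor model and is deterministic. For $U\in\K$ put $L_U=DZ(U)$ and $\Gamma(U)=\xi'(\ip{U,e})e+Z(U)$. In the pure noise model put $\Gamma=Z$. Differentiating \eqref{eq:Z} and \eqref{eq:kernel}, and using $L_U^*e=0$, gives
\begin{equation}\label{eq:ids}
\begin{gathered}
\nabla H_\infty(U)=\Gamma(U)+L_U^*U,\qquad L_U^*\Gamma(Y)=\xi''(\ip{U,Y})\,Y,\\
L_U^*L_U=\xi''(|U|^2)\Id+\xi'''(|U|^2)\,UU^T .
\end{gathered}
\end{equation}
Let $\K_+$ be the cone of vectors with nonnegative coordinates. It contains $e$ and $\Vsp$. For $U\in\K_+$ we have $\Gamma(U)\in\K_+$, and $L_U$ has nonnegative entries. The iterate $U_{t+1}$ is a positive multiple of
\begin{equation}\label{eq:step}
(1-\mu\xi'(q_t))\,U_t+\mu\,\Gamma(U_t)+\mu\,L_{U_t}^*U_t .
\end{equation}
Hence a limit run that starts in $\K_+$ stays there. We write $a_t=\ip{U_t,e}$ and $h_t=H_\infty(U_t)$.

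We first record the properties of the curves in Definition \ref{def:curves}. The proofs of Lemmas \ref{lem:curve}, \ref{lem:resolvent} and \ref{lem:cones} are in Appendix \ref{app:tensor}.

\begin{lemma}\label{lem:curve}
Let $\xi$ be regular.
\begin{enumerate}
\item $G$ and $\Psi$ are continuous. For $0<a<\sqrt q$, the derivative $\partial_aG$ exists and is continuous, and $\partial_a\Psi=\xi'(a)(1-G^{-1/2})$.
\item If $F(a,q)=1$ and $\eta(a)^2>\xi''(q)$, then $\bar q=q$. In particular $G(a,q)=1$.
\item $a(\cdot)$ is nondecreasing and left-continuous, and $G(a(q),q)=1$. We have $a(\qs)=\qs$. For $q\ne\qs$ we have $\min\{q,\qs\}<a(q)<\sqrt{\qs q}$.
\item At every $q\ge\qs$, the function $a(\cdot)$ is continuous and $\partial_aG(a(q),q)<0$.
\item There is $q_c\in(\qs,\infty]$ such that $F(a(q),q)=1$ and $\eta(a(q))^2>\xi''(q)$ for $q<q_c$, while \eqref{eq:frozen} holds for $q\ge q_c$.
\end{enumerate}
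\end{lemma}

The next lemma bounds the limit landscape from above.

\begin{lemma}\label{lem:upper}
Let $U\in\K$, $|U|^2=q$ and $\ip{U,e}=a$. Then $W_\infty(U)\le\int_0^q\sqrt{\xi''}$. If $\xi$ is regular and $a>0$, then also $\xi(a)+W_\infty(U)\le\Psi(a,q)$.
\end{lemma}
\begin{proof}
Let $\Pi_k$ be the projection onto $\K_k$. Put $p_k=|\Pi_kU|^2$ and $p_{-1}=0$, so that $p_0=a^2$ and $p_k\uparrow q$. By \eqref{eq:Z} we have $\Pi_kZ(U)=Z(\Pi_{k-1}U)$, and this vector has squared norm $\xi'(p_{k-1})$. Cauchy--Schwarz at each height gives
\[
W_\infty(U)\le\sum_{k\ge1}\sqrt{\big(\xi'(p_{k-1})-\xi'(p_{k-2})\big)(p_k-p_{k-1})}.
\]
Let $w$ be positive and nonincreasing on $[0,q]$. Apply $\sqrt{xy}\le\frac12(wx+y/w)$ to the $k$th term with the weight $w(p_{k-1})$. By monotonicity of $w$,
\[
W_\infty(U)\le\frac12\int_0^qw\,\xi''+\frac12\int_{a^2}^q\frac1w .
\]
For the first claim take $w=(\xi''+\delta)^{-1/2}$ and let $\delta\to0$. The second claim is trivial if $a^2=q$. Otherwise take $w=\sqrt{(\bar q-a^2)/\xi'(\bar q)}$ on $[0,\bar q]$ and $w=(\xi'')^{-1/2}$ on $(\bar q,q]$. If $\bar q<q$, then $\bar q$ is an interior maximizer of $F(a,\cdot)$, so $(\bar q-a^2)\xi''(\bar q)=\xi'(\bar q)$. Thus $w$ is continuous and nonincreasing.
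\end{proof}

We now classify the approximate critical points in $\K_+$. They need not be close to exact critical points, so we need a resolvent bound that is uniform in $U$.

\begin{lemma}\label{lem:resolvent}
If $|U_k|^2\to q>0$ and $z>\sqrt{\xi''(q)}$, then $\limsup_k\|(z-L_{U_k})^{-1}\|<\infty$.
\end{lemma}

\begin{lemma}\label{lem:crit}
Let $U_k\in\K_+$ satisfy $|U_k|^2\to q>0$, $\ip{U_k,e}\to a$ and $|\nabla H_\infty(U_k)-\lambda U_k|\to0$.
\begin{enumerate}
\item With or without a signal, $\lambda\ge2\sqrt{\xi''(q)}$.
\item Suppose that there is a signal, $\xi$ is regular, $a>0$ and $\eta(a)^2>\xi''(q)$. Then $G(a,q)=1$ and $H_\infty(U_k)\to\Psi(a,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $L_k=L_{U_k}$. By \eqref{eq:ids},
\begin{equation}\label{eq:crit}
\lambda U_k=\Gamma(U_k)+L_k^*U_k+o(1).
\end{equation}
In particular $\lambda\ge0$. Applying $L_k^*$ gives
\begin{equation}\label{eq:quad}
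\big((L_k^*)^2-\lambda L_k^*+\xi''(q)\big)U_k\to0 .
\end{equation}
Let $Y_k\in\K_+$ be bounded. Along a subsequence, all the limits $b_j=\lim_k\ip{(L_k^*)^jU_k,Y_k}$ exist. They are nonnegative and satisfy $b_{j+2}=\lambda b_{j+1}-\xi''(q)b_j$.

Take $Y_k=U_k$, so that $b_0=q>0$. If $\lambda<2\sqrt{\xi''(q)}$, then $b_j$ is a nonzero multiple of $\xi''(q)^{j/2}\cos(j\phi+\phi_0)$ with $\phi\in(0,\pi/2]$. Such a sequence takes negative values. This proves the first claim.

Let $0<z_-\le z_+$ be the roots of $z^2-\lambda z+\xi''(q)$, and take $Y_k=e$. Then $b_0=a$, and $b_1=(\lambda-\eta(a))a$ by \eqref{eq:crit}. The recursion gives
\[
b_{j+1}-z_-b_j=z_+^j(b_1-z_-b_0)=z_+^j\,(z_+-\eta(a))\,a .
\]
If $z_+<\eta(a)$, then $b_j/z_-^j$ decreases by at least a fixed amount at each step and becomes negative. Hence $z_+\ge\eta(a)>\sqrt{\xi''(q)}$.

Now \eqref{eq:quad} reads $(L_k^*-z_+)(L_k^*-z_-)U_k\to0$. By Lemma \ref{lem:resolvent}, $(L_k^*-z_-)U_k\to0$. Equation \eqref{eq:crit} becomes
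\[
z_+U_k=\xi'(a)e+Z(U_k)+o(1).
\]
The component along $e$ gives $z_+=\eta(a)$. The norm of the orthogonal component gives $\eta(a)^2(q-a^2)=\xi'(q)$, that is, $F(a,q)=1$. Finally, $W_\infty(U_k)=\ip{Z(U_k),U_k}$ tends to $\xi'(q)/\eta(a)=\sqrt{(q-a^2)\xi'(q)}$. Lemma \ref{lem:curve}(2) completes the proof.
\end{proof}

The first part of this lemma gives a lower bound on the progress of the iteration.

\begin{lemma}\label{lem:gain}
Let $\delta>0$ and $\eps\le c_{\mu,\delta}$. With or without a signal, every limit run that starts in $\K_+$ satisfies
\[
h_{t'}-h_t\ge\max\Big\{0,\ \int_{q_t}^{q_{t'}}\sqrt{\xi''}-\delta\Big\}\qquad\text{for all }t\le t'.
\]
\end{lemma}
\begin{proof}
Put $\lambda_t=\ip{\nabla H_\infty(U_t),U_t}/q_t\in[0,C]$. Then $\nabla H_\infty(U_t)-\lambda_tU_t=-\sqrt{q_t}\grad\varphi_{q_t}(V_t)$. By Lemma \ref{lem:descent}, $H_\infty(\sqrt{q_t}V_{t+1})\ge h_t$. On $[q_t,q_{t+1}]$, the derivative of $q\mapsto H_\infty(\sqrt qV_{t+1})$ is nonnegative and equals $\lambda_{t+1}/2+O(\eps)$. Hence
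\[
h_{t+1}-h_t\ge\max\{0,\ \lambda_{t+1}/2-C\eps\}\,(q_{t+1}-q_t).
\]
Fix $\delta_1>0$. By Lemma \ref{lem:crit}(1) and a subsequence argument, there is $\delta_2>0$ such that $q_t\ge\delta_1$ and $|\grad\varphi_{q_t}(V_t)|\le\delta_2$ imply $\lambda_t\ge2\sqrt{\xi''(q_t)}-\delta_1$. By Lemma \ref{lem:descent}, at most $C/(\mu\delta_2^2)$ times have a larger gradient. Each step raises the level by at most $Q\eps$. Summing gives the claim with an error $C\delta_1+C_{\mu,\delta_1}\eps$ in place of $\delta$. Choose $\delta_1$ and then $\eps$ small.
\end{proof}

Below $\qs$ the curve $a(\cdot)$ may jump. The second part of the next lemma shows that the iterates never overshoot it.

\begin{lemma}\label{lem:cones}
Let $\xi$ be regular, and consider a limit run that starts from $\Vsp$.
\begin{enumerate}
\item If $q_t\le1-1/\theta$, then $a_t\ge q_t$.
\item If $q_t\le\qs$, then $a_t\le a(q_t)$.
\end{enumerate}
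\end{lemma}

We can now prove the main result of this section. We write $a(q+)$ for the right limit.

\begin{theorem}\label{thm:track}
Let $\xi$ be regular, $Q\ge\qs$ and $\mu\le\mu_0$. Consider a sequence of limit runs that start from $\Vsp$ at levels $\beta_k\to0$, with $\eps_k\to0$. Let $t_k$ be a time in the $k$th run, and assume $q_{t_k}\to q>0$. Then all limit points of $a_{t_k}$ lie in $[a(q),a(q+)]$. If $a(\cdot)$ is continuous at $q$, then also $h_{t_k}\to h(q)$.
\end{theorem}

\begin{proof}
\textbf{A corridor.} Put $\ell(q)=\min\{q,\qs\}$. Note that $1-1/\theta<\qs$ and $\xi''(0)=\theta<\theta^2$. Fix $\underline q\in(0,1-1/\theta)$ with $\xi''(\underline q)<\theta^2$. There is $b\in(0,\underline q/2)$ such that
\begin{equation}\label{eq:corridor}
\begin{aligned}
G(\cdot,q)&>1\ \text{ on }[\ell(q)-2b,\,a(q))&&\text{for }\underline q\le q\le Q,\\
G(\cdot,q)&<1\ \text{ on }(a(q),\,a(q)+2b]\subset(0,\sqrt q)&&\text{for }\qs\le q\le Q.
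\end{aligned}
\end{equation}
The second line follows from Lemma \ref{lem:curve}(4) and compactness. In the first line, the interval $[\ell(q),a(q))$ is covered by the definition of $a(q)$. The rest follows by compactness, because $G(\ell(q),q)\ge1$ with equality only at $q=\qs$, where $\partial_aG<0$. We choose $\mu_0$ so small that $|a_{t+1}-a_t|\le b$ for small $\eps$.

If $q_c>Q$, put $q'=Q$. Otherwise let $q'\in(\qs,q_c)$ be close to $q_c$. The function $\eta(a(q))^2-\xi''(q)$ is positive and lower semicontinuous on $[\underline q,q']$. It is therefore at least $2g$ there, for some $g>0$. Call a time $t$ \emph{good} if $q_t\le\underline q$, or if the following three conditions hold:
\begin{equation}\label{eq:good}
a_t\ge\ell(q_t)-b,\qquad a_t\le a(q_t)+b,\qquad\eta(a_t)^2\ge\xi''(q_t)+g\ \text{ in case }q_t\le q'.
\end{equation}
Let $\hat t_k$ be the first time in the $k$th run that is not good, or $\infty$ if there is none. Until the last step of the proof we assume $t_k\le\hat t_k$. Passing to a subsequence, we also assume $a_{t_k}\to a$.

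\textbf{Phase II.} Let $p\in(0,\min\{q,q'\})$ be a continuity point of $a(\cdot)$. The number of times with level in $[p,p+\sqrt{\eps_k}]$ tends to infinity. By Lemma \ref{lem:descent} we can choose such times $s_k$ at which the gradient $\grad\varphi$ tends to zero. For large $k$ they precede $t_k$ and are good. Pass to a subsequence along which $a_{s_k}\to\tilde a$ and $\lambda_{s_k}$ converges.

We have $\tilde a>0$ and $\eta(\tilde a)^2>\xi''(p)$. At levels above $\underline q$ this follows from \eqref{eq:good}. At lower levels it follows from Lemma \ref{lem:cones}(1) and $\eta\ge\theta$. By Lemma \ref{lem:crit}(2), $G(\tilde a,p)=1$ and $h_{s_k}\to\Psi(\tilde a,p)$.

Lemma \ref{lem:cones} and \eqref{eq:good} also confine $\tilde a$. From below, $\tilde a\ge p$ if $p<\underline q$, and $\tilde a\ge\ell(p)-b$ otherwise. From above, $\tilde a\le a(p)$ if $p<\qs$, and $\tilde a\le a(p)+b$ otherwise. By the definition of $a(p)$ and by \eqref{eq:corridor}, the only root of $G(\cdot,p)=1$ in this range is $a(p)$. Hence $h_{s_k}\to h(p)$.

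\textbf{Phase III.} Apply Lemma \ref{lem:gain} between $s_k$ and $t_k$, and let $p\uparrow\min\{q,q'\}$. Since $h$ is left-continuous, $\liminf h_{t_k}$ is at least $h(q)$ if $q\le q'$, and at least $h(q')+\int_{q'}^q\sqrt{\xi''}$ if $q>q'$. Together with Lemma \ref{lem:upper} and \eqref{eq:frozen}, this gives
\begin{equation}\label{eq:sandwich}
\Psi(a,q)\ge\limsup h_{t_k}\ge\liminf h_{t_k}\ge\Psi(a(q),q)-\delta_1\mathbf 1_{q>q'} .
\end{equation}
Here $\delta_1$ depends only on $q'$ and tends to zero as $q'\uparrow q_c$.

\textbf{Conclusion.} The time $t_k-1$ is good, so $a$ obeys the bounds found for $\tilde a$, with $q$ in place of $p$, with $2b$ in place of $b$, and with $a(q+)$ in place of $a(p)$. By Lemma \ref{lem:curve}(1) and \eqref{eq:corridor}, $\Psi(\cdot,q)$ is strictly increasing on the part of this range to the left of $a(q)$. If $q\ge\qs$, it is strictly decreasing on the part to the right. Thus \eqref{eq:sandwich} implies
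\begin{equation}\label{eq:pinned}
a\in[a(q),a(q+)]\quad\text{if }q\le q',\qquad|a-a(q)|\le\delta_2\quad\text{if }q>q'.
\end{equation}
By compactness, $\delta_2\to0$ as $q'\uparrow q_c$, uniformly in $q$. Take $q'$ so close to $q_c$ that $\delta_2<b$.

Suppose that $\hat t_k<\infty$ for infinitely many $k$. Apply \eqref{eq:pinned} with $t_k=\hat t_k$ along a convergent subsequence. It shows that the first and third conditions in \eqref{eq:good} hold at $\hat t_k$ for large $k$. So does the second, by Lemma \ref{lem:cones}(2) at levels up to $\qs$ and by continuity of $a(\cdot)$ at higher levels. This contradicts the definition of $\hat t_k$. Hence \eqref{eq:sandwich} and \eqref{eq:pinned} hold for arbitrary $t_k$. If $q_c\le Q$, we finish by letting $q'\uparrow q_c$.
\end{proof}

\section{Analysis of the refinement phase in matrix sensing}

The sensing loss has coefficients of both signs, so positivity is not available. An exact sum of squares takes its place. Under the assumptions of Theorem \ref{thm:sensing} we have $0<\qs\le1$ and $\qs<d$. Moreover
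\[
2(d-q)\big(1-q-\omega(q)\big)=q^2-2dq+2d-1-\nu^2 ,
\]
and $\qs$ is the smaller root of the right side. Thus $\omega(q)\le1-q$ on $[0,\qs]$, with equality at $\qs$. Together with $\omega(0)<1$, this gives
\begin{equation}\label{eq:stable}
\max_{0\le q\le\qs}\big(\omega(q)+q^2/d\big)<1 .
\end{equation}
For $V\in\St$ write $V^\perp=(\Id-EE^T)V$, and define
\[
\Phi_q(V)=\sigma J_{\Delta(\sqrt qV)}V,\qquad D_q(V)=V^\perp-\Phi_q(V).
\]

\begin{lemma}\label{lem:sos}
For $V\in\St$ and $U=\sqrt q\,V$,
\[
4f_\infty(U)=\Big(1-\frac qd\Big)\Big(r(1-q)^2+r\nu^2+2q\,|D_q(V)|^2\Big)+4\sigma^2q\,|B_U^*D_q(V)|^2 .
\]
\end{lemma}
\begin{proof}
Write $B=B_U$, $\Delta=\Delta(U)$, $k=q/d$ and $D=\sqrt q\,D_q(V)=U^\perp-\sigma B\Delta$. By \eqref{eq:J}, $2\sigma^2B^*B=k\,\Id$. Also $B^*U=B^*U^\perp$. Hence \eqref{eq:res} gives $R(U)=(1-k)\Delta-2\sigma B^*D$, and
\[
|R(U)|^2=(1-k)\big((1-k)|\Delta|^2-4\ip{\sigma B\Delta,D}\big)+4\sigma^2|B^*D|^2 .
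\]
Again by \eqref{eq:J},
\[
|\Delta|^2-r(1-q)^2-r\nu^2=2|U^\perp|^2=k|\Delta|^2+4\ip{\sigma B\Delta,D}+2|D|^2 .
\]
Substitute this into the previous display.
\end{proof}

The next two lemmas are proved in Appendix \ref{app:sensing}. The first shows that $D_q$ controls the distance to a minimizer. The second is a standard passage from quadratic growth to a gradient inequality.

\begin{lemma}\label{lem:errorbound}
For each $q\in[0,\qs]$ there is $V_q^*\in\St$ with $D_q(V_q^*)=0$ and $E^TV_q^*=\sqrt{1-\omega(q)}\,\Id$. Moreover, $\dist(V,V_q^*)\le C|D_q(V)|$ for all $V\in\St$.
\end{lemma}

\begin{lemma}\label{lem:PL}
Let $\varphi$ be $O(r)$-invariant, with derivatives of order at most three bounded by $C$ on $|V|\le2\sqrt r$. Let $V^*\in\St$, and suppose that $\varphi(V)-\varphi(V^*)\ge c\dist(V,V^*)^2$ for all $V\in\St$ with $\dist(V,V^*)\le c$. Then there is $c'=c'(c,C,r)>0$ such that
\[
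|\grad\varphi(V)|^2\ge c\,\big(\varphi(V)-\varphi(V^*)\big)\qquad\text{for all }V\in\St\text{ with }\dist(V,V^*)\le c'.
\]
\end{lemma}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm:main}}
By Theorem \ref{thm:track} there are $\eps_0,\beta_0>0$ with the following property. Every limit run from $\Vsp$ with $\eps\le\eps_0$ and starting level $\beta\le\beta_0$ satisfies $|a_t-a(q)|\le\delta/2$ and $|h_t-h(q)|\le\delta/2$ at the first time with $q_t\ge q$. Fix such an $\eps$, small enough for Proposition \ref{prop:spectral} and with $Q\eps\le\delta$. Recall that $H(U_t)=\frac12\xi(q_t)-q_t\varphi_{q_t}(V_t)$. If $\beta$ is small enough, Proposition \ref{prop:spectral} therefore shows that both quantities in the true run are within $\delta/2$ of those in the limit run. The last claim follows from $|U_t-X|^2=1+q_t-2\ip{U_t,X}$ and $a(\qs)=\qs$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}
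The limit run from $e$ stays in $\K_+$ and has $h_0=0$. For small $\eps$, Lemmas \ref{lem:upper} and \ref{lem:gain} give
\[
\int_{\alpha^2}^{q_t}\sqrt{\xi''}-\frac\delta3\le h_t\le\int_0^{q_t}\sqrt{\xi''}.
\]
Take $\alpha$ so small that $\int_0^{\alpha^2}\sqrt{\xi''}\le\delta/3$. Since $T$ does not depend on $n$ and $\iota e=V_0$, the transfer principle applies. \qed

\subsection{Proof of Theorem \ref{thm:sensing}}
\textbf{First statement.} By Lemmas \ref{lem:sos} and \ref{lem:errorbound}, the limit landscape satisfies
\[
c\dist(V,V_q^*)^2\le\varphi_q(V)-\varphi_q(V_q^*)\le C|D_q(V)|^2\qquad\text{for }V\in\St,\ 0<q\le\qs .
\]
Consider the limit run from $\Vsp$ at level $\beta$, and put $g_t=\varphi_{q_t}(V_t)-\min_{\St}\varphi_{q_t}$. By \eqref{eq:Vsp}, $D_0(\Vsp)=0$. Hence $|D_\beta(\Vsp)|\le C\beta$ and $g_0\le C\beta^2$. As long as $g_t$ is below a small constant, Lemmas \ref{lem:descent} and \ref{lem:PL} give
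\[
g_{t+1}\le(1-c\mu)g_t+C\eps .
\]
For small $\beta$ and $\eps$, induction yields $\dist(V_t,V_{q_t}^*)^2\le Cg_t\le C(\beta^2+\eps/\mu)$ for all $t$. Therefore $|E^TV_t|^2/r$ is uniformly close to $1-\omega(q_t)$. Choose $\eps$ and then $\beta$ small, and apply Proposition \ref{prop:spectral} together with
\[
|U_tU_t^T-XX^T|^2/r=1+q_t^2-2q_t|X^TV_t|^2/r .
\]
This proves the claim at levels $q_t\ge\beta$. At lower levels both sides of the claimed approximation are $1+O(\beta)$. The value at $\qs$ follows from $\omega(\qs)=1-\qs$.

\textbf{Second statement.} We now work at finite $n$. The space $\{XN^T+NX^T:N\in\R^{n\times r}\}$ has dimension at most $nr$. On this space $\A$ is a Gaussian matrix whose smallest singular value is at least $1-d^{-1/2}-o(1)$ with high probability \cite{DSz}. Given $V\in\St$, rotate it so that $N=V-X$ has norm $\dist(V,X)$. Then $X^TN$ is symmetric, so $|XN^T+NX^T|^2\ge2|N|^2$. Also $|\A(NN^T)|\le C|N|^2$. Hence
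\[
c\dist(V,X)^2\le f(V)\le C\dist(V,X)^2\qquad\text{if }\dist(V,X)\le c .
\]
By the first statement, $\dist(V_T,X)$ and $f(V_T)$ can be made smaller than any given constant. For $t\ge T$, Lemma \ref{lem:descent} gives $f(V_{t+1})\le f(V_t)$ and $|V_{t+1}-V_t|^2\le4\mu f(V_T)$. By induction the iterates stay in the above neighborhood, with $\dist(V_t,X)^2\le Cf(V_T)$. Lemmas \ref{lem:descent} and \ref{lem:PL} now give $f(V_{t+1})\le(1-c\mu)f(V_t)$. Since $|U_tU_t^T-XX^T|^2\le Cf(V_t)$, the claim follows. \qed

\section{Conclusion}
A small initialization does more than imitate a spectral method. If the norm is released slowly, gradient descent passes from the spectral estimator to the error of optimal message passing, and on pure noise it matches the best Lipschitz algorithm.

The results have several limits. They concern the normalized iteration \eqref{eq:alg}, and the best stopping level depends on the model parameters. We do not prove that gradient descent fails without the normalization or from a large initialization. The statements are asymptotic, and for tensors our compactness arguments give no explicit bound on $\eps$. In matrix sensing we assume a known rank and a flat spectrum. It is open whether the same thresholds can be reached in the overparameterized and ill-conditioned setting of \cite{SS}.

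\begin{thebibliography}{99}\small
\bibitem{SS} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. \emph{NeurIPS}, 2021. arXiv:2106.15013.
\bibitem{Subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
\bibitem{Marvels} S.~Sarao Mannelli, G.~Biroli, C.~Cammarota, F.~Krzakala, P.~Urbani and L.~Zdeborov\'a. Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference. \emph{Phys. Rev. X}, 2020.
\bibitem{Afraid} S.~Sarao Mannelli, G.~Biroli, C.~Cammarota, F.~Krzakala and L.~Zdeborov\'a. Who is afraid of big bad minima? Analysis of gradient-flow in a spiked matrix-tensor model. \emph{NeurIPS}, 2019. arXiv:1907.08226.
\bibitem{Folena} G.~Folena, S.~Franz and F.~Ricci-Tersenghi. Rethinking mean-field glassy dynamics and its relation with the energy landscape: The surprising case of the spherical mixed $p$-spin model. \emph{Phys. Rev. X}, 2020.
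\bibitem{Lang} J.~Lang, V.~Citro, L.~Leuzzi and F.~Ricci-Tersenghi. Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses. arXiv:2608.20623, 2026.
\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem{HS} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.
\bibitem{ChenSen} W.-K.~Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.}, 2017.
\bibitem{SZ} D.~St\"oger and Y.~Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. \emph{COLT}, 2025. arXiv:2408.13276.
\bibitem{DGM} D.~Donoho, M.~Gavish and A.~Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. \emph{PNAS}, 2013.
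\bibitem{SSZ} C.~Sch\"ulke, P.~Schniter and L.~Zdeborov\'a. Phase diagram of matrix compressed sensing. \emph{Phys. Rev. E}, 2016.
\bibitem{LMZ} Y.~Li, T.~Ma and H.~Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
\bibitem{Jin} J.~Jin, Z.~Li, K.~Lyu, S.~S.~Du and J.~D.~Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. \emph{ICML}, 2023.
\bibitem{LH} Z.~Li and M.~Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.
\bibitem{RG} E.~Romanov and M.~Gavish. Near-optimal matrix recovery from random linear measurements. \emph{PNAS}, 2018.
\bibitem{ADGM} A.~Anandkumar, Y.~Deng, R.~Ge and H.~Mobahi. Homotopy analysis for tensor PCA. \emph{COLT}, 2017.
\bibitem{BCR} G.~Biroli, C.~Cammarota and F.~Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: Averaged gradient descent and its application to tensor PCA. \emph{J. Phys. A}, 2020.
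\bibitem{DS} A.~Das and T.~Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206, 2026.
\bibitem{AMS} A.~El Alaoui, A.~Montanari and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 2021.
\bibitem{Sellke} M.~Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956, 2023.
\bibitem{BDG} G.~Ben Arous, A.~Dembo and A.~Guionnet. Cugliandolo--Kurchan equations for dynamics of spin-glasses. \emph{Probab. Theory Related Fields}, 2006.
\bibitem{Bolt} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{Trotter} H.~F.~Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}. \emph{Adv. Math.}, 1984.
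\bibitem{JP} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.
\bibitem{DGMa} A.~Dembo, A.~Guionnet and C.~Mazza. Limiting dynamics for spherical models of spin glasses at high temperature. \emph{J. Stat. Phys.}, 2007.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{DSz} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\end{thebibliography}

\appendix

\section{Construction of the limit landscape}\label{app:limit}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
We define $\iota$ one height at a time, revealing coefficients of $W$ as we go. Write $\mathcal E_j=\iota\K_j$ and $\mathcal E_{-1}=\{0\}$. The induction hypothesis at stage $j$ has two parts. First, the revealed information determines $\iota$ on $\K_j$. Second, given this information, the part of $W$ of degree at least two in $\mathcal E_{j-1}^\perp$ has the law that it would have if the subspaces were deterministic. This holds for $j=0$, because $W$ has no terms of degree less than two.

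Complete the vectors $\iota e_\tau$ of height at most $j$ to an orthonormal basis that respects colors, using only the revealed information. By Taylor's formula for $\zeta$, the unrevealed coefficients of $W$ in this basis are conditionally independent centered Gaussians of variance $O(1/n)$. We reveal two groups of them.
\begin{enumerate}
\item[(a)] Monomials in the variables of $\mathcal E_j$ with at least two factors of height $j$, counted with multiplicity. There are boundedly many, and their coefficients tend to zero.
\item[(b)] Monomials $Y^SY_l$, where the largest height in $S$ is $j$ and $l$ is a coordinate outside $\mathcal E_j$, of color $i$. The coefficient has variance $v_i(S)/(\delta_in)$.
\end{enumerate}
For each tree $\tau=(i,S)$ of height $j+1$, collect the coefficients in (b) into a vector $g_\tau\in\mathcal E_j^\perp$ of color $i$. It has $n_i-O(1)$ independent entries. By the law of large numbers, $\ip{g_\tau,g_{\tau'}}\to v_i(S)\mathbf 1_{\tau=\tau'}$. Define the vectors $\iota e_\tau$ by applying Gram--Schmidt to the $g_\tau$. Then
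\[
g_\tau\in\mathcal E_{j+1}\qquad\text{and}\qquad\big|g_\tau-\sqrt{v_i(S)}\,\iota e_\tau\big|\to0 .
\]
The monomials that remain unrevealed are those of degree at least two in $\mathcal E_j^\perp$. This closes the induction.

Consider a monomial of $W\circ\iota$ on $\K_{k+1}$. If its largest height occurs at least twice, it belongs to group (a) at some stage. Otherwise it equals $Y^SY_{\tau'}$, where $\tau'$ has some color $i$ and is higher than all members of $S$. Its coefficient is then $\ip{g_{(i,S)},\iota e_{\tau'}}$, or zero if $v_i(S)=0$. Hence $W\circ\iota\to W_\infty$ coefficientwise on $\K_{k+1}$.

Finally, let $u\in\mathcal E_k$ and $v\perp\mathcal E_{k+1}$. The derivative of $W$ at $u$ in the direction $v$ is a linear combination of the numbers $\ip{g_\tau,v}$ with $\tau$ of height at most $k+1$. These vanish. So $\nabla W(u)$ is the gradient of the restriction of $W$ to $\mathcal E_{k+1}$, and it converges as claimed.
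\end{proof}

\section{Proofs for the refinement and marginal phases}\label{app:tensor}

\subsection{Proof of Lemma \ref{lem:curve}}
The polynomial $\eta$ has nonnegative coefficients and at least two monomials. Hence $\eta$ and $\rho$ are strictly increasing. For $s>a^2$,
\begin{equation}\label{eq:logder}
s\,\partial_s\log F(a,s)=\frac{s}{s-a^2}-\rho(s),\qquad\frac a2\,\partial_a\log F(a,s)=\rho(a)-\frac{s}{s-a^2}.
\end{equation}
The first expression is strictly decreasing in $s$, from $+\infty$ to a negative limit, and it is increasing in $a$. It therefore has a unique zero $s(a)$, which is smooth and increasing in $a$. Thus $\bar q=\min\{q,s(a)\}$.

\textbf{Parts 1 and 2.} At $\bar q=s(a)$ we have $(\bar q-a^2)\xi''(\bar q)=\xi'(\bar q)$. There the derivatives with respect to $\bar q$ of $F(a,\bar q)$ and of the formula for $\Psi$ both vanish. We may therefore differentiate in $a$ with $\bar q$ held fixed, which gives Part 1. If $F(a,q)=1$, then $\xi''(q)/\eta(a)^2=(1-a^2/q)\rho(q)$. In that case
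\begin{equation}\label{eq:equiv}
\eta(a)^2>\xi''(q)\quad\Longleftrightarrow\quad q<s(a),
\end{equation}
which gives Part 2.

\textbf{Parts 3 and 4.} Since $G(\sqrt q,q)=0$, the number $a(q)$ is well defined. By Cauchy--Schwarz, $\eta(\sqrt{\qs s})^2<\eta(\qs)\eta(s)$ for $s\ne\qs$. Hence
\begin{equation}\label{eq:CS}
F(\sqrt{\qs s},s)=(1-\qs)\frac{\eta(\sqrt{\qs s})^2}{\eta(s)}<1\qquad\text{for }s\ne\qs .
\end{equation}

\emph{Case $q=\qs$.} Regularity says $\rho(\qs)<1/(1-\qs)$. By \eqref{eq:logder}, $\qs<s(\qs)$. So $G(\qs,\qs)=F(\qs,\qs)=1$ and $a(\qs)=\qs$. Also $\partial_aG(\qs,\qs)<0$.

\emph{Case $q<\qs$.} Here $G(q,q)\ge F(q,q)=(1-q)\eta(q)>1$. So $a=a(q)$ satisfies $a>q$, $G(a,q)=1$ and $\partial_aG(a,q)\le0$. Since $\bar q\le q<a$, equation \eqref{eq:logder} gives $\rho(\bar q)<\rho(a)\le\bar q/(\bar q-a^2)$. Thus $\bar q<s(a)$, which means $q<s(a(q))$. Next put $a_1=\sqrt{\qs q}>q$. As $(1-\qs)\rho(q)<1$, we have $q<s(a_1)$. So $G(a_1,q)=F(a_1,q)<1$ by \eqref{eq:CS}, and $a(q)<a_1$.

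\emph{Case $q>\qs$.} Here $G(\qs,q)>1$, so $a(q)>\qs$ and $G(a(q),q)=1$. For all $a\in[\qs,a(q)]$ we have $\bar q>\qs$ and $F(a,\bar q)\ge1$. By \eqref{eq:CS}, $a^2/\bar q\ne\qs$ on this interval. At $a=\qs$ this ratio is less than $\qs$, so by continuity it is less than $\qs$ at $a=a(q)$. This gives $a(q)^2<\qs q$ and $a(q)<\bar q$. Hence $\rho(a(q))<\rho(\bar q)\le\bar q/(\bar q-a(q)^2)$, that is, $\partial_aG(a(q),q)<0$.

Both $G(a,q)$ and $\min\{q,\qs\}$ are nondecreasing in $q$, so $a(\cdot)$ is nondecreasing. Its left limit at $q$ satisfies the constraints that define $a(q)$, so it is left-continuous. It is right-continuous wherever $\partial_aG(a(q),q)<0$.

\textbf{Part 5.} Let $q_c=\inf\{q:q\ge s(a(q))\}$. By the first two cases and continuity, $q_c>\qs$. For $q<q_c$ we have $F(a(q),q)=G(a(q),q)=1$, and \eqref{eq:equiv} applies. If $q_c<\infty$, then $q_c=s(a(q_c))$ by continuity. For $q\ge q_c$ it follows that $G(a(q_c),q)=1$, so $a(q)\le a(q_c)$. Monotonicity gives equality. Then $\bar q=q_c$, which proves \eqref{eq:frozen}. \qed

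\subsection{Proof of Lemma \ref{lem:resolvent}}
Write $L_k=L_{U_k}$ and $\sigma_k=\sqrt{\xi''(|U_k|^2)}$, and complexify $\K$. By \eqref{eq:ids} and the polar decomposition, $L_k=\sigma_kS_k+g_kU_k^T$, where $S_k$ is an isometry and the vectors $g_k$ are bounded. For complex $z$ with $|z|>\sigma_k$ we have $\|(z-\sigma_kS_k)^{-1}\|\le1/(|z|-\sigma_k)$. The function
\[
\chi_k(z)=1-U_k^T(z-\sigma_kS_k)^{-1}g_k
\]
is therefore analytic on this domain, and $|\chi_k(z)-1|\le C'/(|z|-\sigma_k)$ with $C'$ independent of $k$.

This function has no zeros. Indeed, if $\chi_k(z)=0$, then $Y=(z-\sigma_kS_k)^{-1}g_k$ is nonzero and $L_kY=zY$. Let $j$ be the smallest height in the support of $Y$. By \eqref{eq:Z}, $L_kY$ is supported on heights greater than $j$. This is a contradiction.

By Montel's theorem, every subsequence of $(\chi_k)$ has a further subsequence that converges locally uniformly on $|z|>\sqrt{\xi''(q)}$. The limit tends to $1$ at infinity, so by Hurwitz's theorem it has no zeros. Thus $\liminf_k|\chi_k(z)|>0$ for each such $z$. The claim follows from the Sherman--Morrison formula, whose denominator is $\chi_k(z)$. \qed

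\subsection{Proof of Lemma \ref{lem:cones}}
Put $c_0=1-1/\theta=\ip{\Vsp,e}^2$. By \eqref{eq:Vsp},
\begin{equation}\label{eq:small}
\Gamma(x\Vsp)/x\to\theta\,\Vsp\qquad\text{as }x\downarrow0 .
\end{equation}
Together with \eqref{eq:ids}, this gives $L_U^*\Vsp=\Vsp$ for all $U$. Let $\mathcal C_t\subset\K_+$ be the convex cone generated by $\Vsp,\Gamma(U_0),\dots,\Gamma(U_{t-1})$. We claim that $U_t\in\mathcal C_t$. This is true for $t=0$. If it holds up to time $t$, then \eqref{eq:ids} shows that $L_{U_t}^*$ maps each generator of $\mathcal C_t$ into $\mathcal C_t$. So $U_{t+1}\in\mathcal C_{t+1}$ by \eqref{eq:step}.

\textbf{Part 1.} The convex cone $\mathcal N=\{Y:\ip{Y,e}\ge\sqrt{c_0}\,|Y|\}$ contains $\Vsp$. Let $Y\in\mathcal N$ with $0<q=|Y|^2\le c_0$. Its overlap $a=\ip{Y,e}$ satisfies $a\ge\sqrt{c_0q}\ge q$, and
\[
\frac{\xi'(a)^2}{\xi'(q)}=\frac{a^2}q\cdot\frac{\eta(a)^2}{\eta(q)}\ge c_0\theta=\frac{c_0}{1-c_0}.
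\]
This says that $\Gamma(Y)\in\mathcal N$. By induction, $\mathcal C_t\subset\mathcal N$ whenever $q_t\le c_0$. Hence $a_t\ge\sqrt{c_0q_t}\ge q_t$.

\textbf{Part 2.} Fix $t$ with $q=q_t\le\qs$, and put $\bar a=a(q)$ and $\bar c=\bar a^2/q$. Since $\bar a\ge q$, we have $\bar a\le\bar c$. The equation $F(\bar a,q)=1$ can be written in the two forms
\[
1-\bar c=\frac{\eta(q)}{\eta(\bar a)^2},\qquad\frac{\xi'(q)}{\xi'(\bar a)^2}=\frac{1-\bar c}{\bar c}.
\]
The first shows that $1-\bar c\le1/\theta$, that is, $\bar c\ge c_0$. Call $Y,Y'$ \emph{compatible} if $\bar c\,\ip{Y,Y'}\ge\ip{Y,e}\ip{Y',e}$. We show by induction on $j\le t$ that any two elements of $\mathcal C_j$, equal or not, are compatible. By bilinearity it suffices to check generators. For $j=0$ the claim is $\bar c\ge c_0$.

Assume the claim for some $j<t$. Let $Y,Y'\in\mathcal C_j$ be nonzero with squared norms at most $q$, and let $a,a'>0$ be their overlaps with $e$. Each is compatible with itself, so $a,a'\le\sqrt{\bar cq}=\bar a\le\bar c$. Consider the ratio $\xi'(aa'/\bar c)/(\xi'(a)\xi'(a'))$. The derivative of its logarithm with respect to $\log a$ is $\rho(aa'/\bar c)-\rho(a)\le0$, and likewise for $a'$. On $(0,\bar a]^2$ the ratio is therefore smallest at $a=a'=\bar a$, where it equals $(1-\bar c)/\bar c$. Since $\ip{Y,Y'}\ge aa'/\bar c$, we get
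\[
\bar c\,\ip{\Gamma(Y),\Gamma(Y')}=\bar c\,\xi'(a)\xi'(a')+\bar c\,\xi'(\ip{Y,Y'})\ge\xi'(a)\xi'(a').
\]
So $\Gamma(Y)$ and $\Gamma(Y')$ are compatible. Apply this to $Y,Y'\in\{x\Vsp,U_0,\dots,U_j\}$ and use \eqref{eq:small}. This proves the claim for $j+1$. Finally, $U_t$ is compatible with itself, which means $a_t\le\bar a$. \qed

\section{Proofs for matrix sensing}\label{app:sensing}

\subsection{Proof of Lemma \ref{lem:errorbound}}
Fix $q$, and write $\omega=\omega(q)$, $\Phi=\Phi_q$ and $\Delta=\Delta(\sqrt qV)$. By \eqref{eq:J}, $\Phi(V)^T\Phi(V)=g(V)\,\Id$ with $g(V)=\sigma^2|\Delta|^2$. The formula for $|\Delta|^2$ in the proof of Lemma \ref{lem:sos} gives
\begin{equation}\label{eq:g}
g(V)-\omega=\frac qd\Big(\frac{|V^\perp|^2}r-\omega\Big).
\end{equation}
Let $V,V'\in\St$ and $\Delta'=\Delta(\sqrt qV')$. Then $|\Delta-\Delta'|^2=q^2|VV^T-V'V'^T|^2\le2q^2|V-V'|^2$. By \eqref{eq:J},
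\begin{equation}\label{eq:contr}
\begin{aligned}
|\Phi(V)-\Phi(V')|^2&=\sigma^2\big(r|\Delta-\Delta'|^2+\ip{\Delta,\Delta'}\,|V-V'|^2\big)\\
&\le\Big(\frac{q^2}d+\sqrt{g(V)g(V')}\Big)|V-V'|^2 .
\end{aligned}
\end{equation}
On the nonempty closed set $\{V\in\St:E^TV=\sqrt{1-\omega}\,\Id\}$ we have $g=\omega$ by \eqref{eq:g}. Hence $V\mapsto\sqrt{1-\omega}\,E+\Phi(V)$ maps this set into itself. It is a strict contraction by \eqref{eq:contr} and \eqref{eq:stable}. Let $V_q^*$ be its fixed point.

Now let $V\in\St$ and $b=|D_q(V)|$. We may assume that $b$ is small, because $\dist\le2\sqrt r$. We have $(V^\perp)^TV^\perp=g(V)\Id+O(b)$. Taking traces and using \eqref{eq:g} and $q\le\qs<d$ gives $g(V)=\omega+O(b)$. Thus $(E^TV)^TE^TV=(1-\omega)\Id+O(b)$. Rotate $V$ so that $E^TV$ is positive semidefinite, which does not change $b$. As $1-\omega$ is bounded below by \eqref{eq:stable}, we obtain $E^TV=\sqrt{1-\omega}\,\Id+O(b)$. Therefore
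\[
|V-V_q^*|\le|\Phi(V)-\Phi(V_q^*)|+Cb\le(1-c)|V-V_q^*|+Cb ,
\]
again by \eqref{eq:contr} and \eqref{eq:stable}. \qed

\subsection{Proof of Lemma \ref{lem:PL}}
Rotate $V^*$ so that $N=V-V^*$ has norm $\dist(V,V^*)$, and put $g=\varphi(V)-\varphi(V^*)$. We may assume $N\ne0$. Since $V^*$ is a local minimizer on $\St$, we have $\nabla\varphi(V^*)=V^*\Lambda$ with $\Lambda$ symmetric. The function $\tilde\varphi(Y)=\varphi(Y)-\frac12\ip{\Lambda,Y^TY-\Id}$ agrees with $\varphi$ on $\St$, and its gradient vanishes at $V^*$. Taylor's theorem gives
\[
\nabla\tilde\varphi(V)=O(|N|),\qquad\ip{\nabla\tilde\varphi(V),N}=2g+O(|N|^3).
\]
Since $V^TN+N^TV=N^TN$, the component of $N$ normal to $\St$ at $V$ is $O(|N|^2)$. Hence $\ip{\grad\varphi(V),N}=2g+O(|N|^3)$. As $g\ge c|N|^2$, this is at least $g$ when $|N|$ is small. It follows that $|\grad\varphi(V)|^2\ge g^2/|N|^2\ge cg$. \qed

\end{document}
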